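\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\BC}{{\mathbb C}}\newcommand{\BR}{{\mathbb R}}
\newcommand{\BZ}{{\mathbb Z}}\newcommand{\BQ}{{\mathbb Q}}
\newcommand{\cE}{{\mathcal E}}\newcommand{\cH}{{\mathcal H}}
\newcommand{\cK}{{\mathcal K}}\newcommand{\cN}{{\mathcal N}}
\newcommand{\cO}{{\mathcal O}}\newcommand{\cP}{{\mathcal P}}
\newcommand{\cR}{{\mathcal R}}\newcommand{\cS}{{\mathcal S}}
\newcommand{\cU}{{\mathcal U}}\newcommand{\cX}{{\mathcal X}}
\newcommand{\cY}{{\mathcal Y}}
\newcommand{\dn}{{\downarrow}}\newcommand{\up}{{\uparrow}}
\newcommand{\tp}{\intercal}
\newcommand{\wt}[1]{\widetilde{#1}}
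\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\DeclareMathOperator{\im}{Im}\DeclareMathOperator{\kr}{Ker}
\DeclareMathOperator{\diag}{diag}\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\End}{End}

\begin{document}

\title[Kalman reduction of poset-causal systems]{Kalman reduction of poset-causal systems:\ Lower bounds and representation type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ter Horst and Zeelie gave a Kalman reduction for poset-causal systems and observed that its outcome need not be minimal. We determine how far reduction by projection can be improved. If the subsystems are projected separately, then in general the reduced order cannot be bounded in terms of the transfer function: on a chain of 19 subsystems, one fixed transfer function of McMillan degree three has stable realizations whose smallest reductions of this kind are arbitrarily large. If the projections only have to respect the partial order, then every finite poset admits a bound in terms of the McMillan degree $d$ and the numbers of inputs and outputs. A bound in terms of $d$ alone exists precisely when the incidence algebra is torsionless-finite, and it is then linear. Otherwise there are arbitrarily large systems from which no state can be removed, although a poset-causal realization with one state exists. For posets with a greatest and a least element, the obstructions are Kleiner's five critical posets. We find the exact worst-case order for rooted trees, and for three parallel cascades between a common source and sink. For cascades of lengths $1,2,4$ it is $118d$, while for lengths $1,2,5$ it is infinite.
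\end{abstract}

\maketitle

\section{Introduction}\label{S:Intro}

A model of a large interconnected plant is usually assembled from models of its components. It may then have many more states than its input-output behaviour requires, and one would like to discard the superfluous states without creating new communication links. Shah and Parrilo \cite{SP} describe the permitted links by a finite partially ordered set $\cP=(P,\succeq)$, where $j\succeq i$ means that subsystem $j$ may act on subsystem $i$. This gives the poset-causal systems
\begin{equation}\label{eqSys}
\dot x_i=\sum_{j\succeq i}\bigl(A_{ij}x_j+B_{ij}u_j\bigr),\qquad
y_i=\sum_{j\succeq i}\bigl(C_{ij}x_j+D_{ij}u_j\bigr),\qquad i\in P.
\end{equation}

Lessard, Kristalny and Rantzer \cite{LKR} studied the existence of realizations of this form. Their construction shows that, with $p$ subsystems, a transfer function of McMillan degree $d$ with the right zero pattern needs at most $pd$ states. Several notions of minimality for the subclass of coordinated linear systems were characterized by Kempker, Ran and van Schuppen \cite{KRvS}. More recently, Du and Li \cite{DL} considered when a minimal realization can be given a prescribed sparsity pattern.

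Our concern is the reduction of a \emph{given} realization. Without structure, the Kalman decomposition projects every realization onto one of order $d$. Ter Horst and Zeelie \cite[Section 6]{tHZ} gave a version for \eqref{eqSys} in which each local state space is compressed to a subspace. They showed by an example that the result need not be minimal, noted that other subspaces can do better, and left open how a minimal poset-causal system is to be found. One may hope that a better choice of subspaces, or the use of oblique projections, always comes close to the minimal order. The present paper decides when this is possible.

We consider two classes of projections. A \emph{local} projection acts on each subsystem separately. This class contains the compressions of \cite{tHZ} and the structured truncation methods of \cite{SM,VV}. We show that it admits no general guarantee. On a chain of 19 subsystems there is a fixed $9\times 9$ transfer function of degree three that has, for every $N$, a stable realization all of whose local reductions have at least $N$ states (Theorem \ref{T:Local}).

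A \emph{causal} projection may also combine the state of a subsystem with upstream states. Here the outcome is different. For each poset, a causal reduction can be found whose order is bounded in terms of $d$ and the numbers of inputs and outputs (Theorem \ref{T:Ports}). Whether these numbers can be dropped from the bound, as in Kalman's theorem, depends on $\cP$. Either $O(d)$ states always suffice, or there are arbitrarily large systems that cannot be reduced at all, although their transfer functions have poset-causal realizations of order one. The first alternative holds precisely when the incidence algebra of $\cP$ is torsionless-finite (Theorem \ref{T:Dich}). If $\cP$ has a greatest and a least element, this means that $\cP$ avoids five explicit subposets (Theorem \ref{T:Kleiner}). We also determine the best constant for two families of posets.

The results from representation theory that we use are due to Kleiner, Ringel, Kac and Schofield, and are stated where they are needed. We are not aware of an earlier connection between them and structure-preserving reduction.

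The paper is organized as follows. Section \ref{S:Prelim} defines the classes of reductions. Local reductions are treated in Section \ref{S:Local}, and the general bound for causal reductions in Section \ref{S:Ports}. Section \ref{S:Degree} proves the dichotomy and a version of the lower bound for approximate reduction. Explicit criteria and constants follow in Section \ref{S:Top}.

\section{Poset-causal systems and their reductions}\label{S:Prelim}

This section fixes the notation and gives a sufficient condition for a projection to preserve the transfer function.

\subsection{Causal matrices}
Throughout, $\cP=(P,\succeq)$ is a poset with $p$ elements, $\dn j=\{i\colon j\succeq i\}$ and $\up j=\{i\colon i\succeq j\}$. A \emph{partitioned space} is a finite dimensional real space $\cX=\bigoplus_{i\in P}\cX_i$, where zero summands are allowed. We put $\cX_S=\bigoplus_{i\in S}\cX_i$ for $S\subseteq P$, and write $P_{\cX_i}$ for the projection onto $\cX_i$.

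A block matrix $G\colon\cX\to\cY$ is \emph{causal} if $G_{ij}=0$ whenever $j\not\succeq i$. Equivalently, $G\cX_{\dn j}\subseteq\cY_{\dn j}$ for all $j$. The same term is used for rational matrices. Sums, products and inverses of causal matrices are causal. Causal matrices are block triangular for a suitable numbering of $P$, so taking the block diagonal part preserves products.

The feedthrough matrix is not affected by reduction, and we omit it. Thus a \emph{system} on $\cP$ is a triple $\Sigma=(A,B,C)$ of causal matrices, with state space $\cX$, input space $\cU$ and output space $\cY$. Its \emph{order} is $\dim\cX$, and it is \emph{stable} if the eigenvalues of $A$ have negative real part. We write $\cR=\cR(A,B)$ for the reachable subspace, $\cO$ for the observability matrix, and $\cN=\cN(C,A)=\kr\cO$. The \emph{degree} of $\Sigma$ is the McMillan degree $\delta(F)=\dim\cO\cR$ of its transfer function $F(s)=C(sI-A)^{-1}B$.

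\begin{rem}\label{R:Columns}
Every strictly proper causal rational matrix $F$ is the transfer function of a system on $\cP$ of order at most $p\,\delta(F)$. Indeed, take a minimal realization of the $j$-th block column and assign its states to subsystem $j$. By controllability, the block rows of its output matrix outside $\dn j$ vanish. This is the construction in \cite[Lemma 8]{LKR}.
\end{rem}

\subsection{Projections and reductions}

\begin{defn}\label{D:Red}
Let $V\colon\wt\cX\to\cX$ and $W\colon\cX\to\wt\cX$ be causal with $WV=I$. The system $(WAV,WB,CV)$ is called a \emph{causal projection} of $\Sigma$. It is \emph{local} if $V$ and $W$ are block diagonal. A projection with the same transfer function as $\Sigma$ is a \emph{reduction}. We call $\Sigma$ \emph{irreducible} if it has no causal reduction of smaller order.
\end{defn}

The reductions of \cite[Definition 6.3]{tHZ} are the local reductions with $W=V^\tp$. Both classes in Definition \ref{D:Red} are closed under composition, so our lower bounds also apply to iterated reductions.

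Causal projections are obtained by combining the compressions of \cite{tHZ} with causal changes of state coordinates. Indeed, let $Z_0$ be the block diagonal part of the idempotent $Z=VW$. Then $S=ZZ_0+(I-Z)(I-Z_0)$ is causal with identity diagonal blocks, and $S^{-1}ZS=Z_0$. A further block diagonal similarity makes $Z_0$ an orthogonal projection.

\begin{lem}\label{L:Suff}
Let $\cK\subseteq\kr C$ be an $A$-invariant subspace. If $Z=VW$ satisfies $Z\cK\subseteq\cK$ and $(I-Z)\cR\subseteq\cK$, then the projection defined by $V$ and $W$ is a reduction.
\end{lem}

\begin{proof}[\bf Proof]
If $x\in\cR$ and $x'-x\in\cK$, then $Zx'-x=Z(x'-x)-(I-Z)x\in\cK$. By induction, $(ZA)^kZBu-A^kBu\in\cK$ for all $k\geq0$ and $u\in\cU$. Hence $CV(WAV)^kWB=C(ZA)^kZB=CA^kB$.
\end{proof}

\section{Local reductions}\label{S:Local}

The main result of this section shows that the order attainable by local reduction is not controlled by the transfer function, even on a totally ordered set.

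\begin{thm}\label{T:Local}
Let $\cP$ be the chain $1\succ2\succ\cdots\succ19$, with nine inputs at subsystem $1$ and nine outputs at subsystem $19$. For every $N\geq1$ there is a stable system on $\cP$ with transfer function
\[
F(s)=\frac1{s+1}\diag(0,0,0,0,0,0,1,1,1)
\]
all of whose local reductions have order at least $N$.
\end{thm}

A local reduction leaves the interconnection unchanged. We choose an interconnection that forces the transfer functions of the subsystems to solve an equation with only solutions of high degree. The equation is the classical transformation equation for elliptic functions. The idea of using such an equation to control solutions in rational functions is taken from Denef \cite{D}.

\begin{lem}\label{L:Ell}
For every $N\geq1$ there are $\alpha,\beta,\gamma\in\BR$ such that the equation
\begin{equation}\label{eqEll}
(4s^3-\alpha s-\beta)(1+h)^2=4f^3-\gamma f,\qquad\text{where } f=s(1+g),
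\end{equation}
has a solution in strictly proper $g,h\in\BR(s)$ with all poles in the open unit disc, and every solution in strictly proper $g,h\in\BR(s)$ has $\delta(g)\geq N$.
\end{lem}

\begin{proof}[\bf Proof]
For $t>0$, let $\wp$ and $\wp_1$ be the Weierstrass functions of the lattices
\[
\Lambda=t\bigl((N+1)\BZ+\mathrm{i}\BZ\bigr)\subseteq\Lambda_1=t(\BZ+\mathrm{i}\BZ).
\]
Both lattices are invariant under conjugation and $\Lambda_1$ is square. Hence
\[
(\wp')^2=4\wp^3-\alpha\wp-\beta,\qquad(\wp_1')^2=4\wp_1^3-\gamma\wp_1
\]
with real $\alpha,\beta,\gamma$. The function $\wp_1$ is even and elliptic of order $2(N+1)$ with respect to $\Lambda$. Therefore $\wp_1=f_0(\wp)$ for a rational function $f_0$ of degree $N+1$. It is real, since $\wp$ and $\wp_1$ are real on $\BR$. Both functions are asymptotic to $z^{-2}$ at $0$, so $f_0(s)=s+O(1)$ at infinity.

It follows that $g=f_0/s-1$ and $h=f_0'-1$ are strictly proper. They solve \eqref{eqEll} because $\wp_1'=f_0'(\wp)\wp'$. Their poles are among $0$ and the finitely many values of $\wp$ on $\Lambda_1\setminus\Lambda$. These values are proportional to $t^{-2}$, so they lie in the open unit disc when $t$ is large.

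Now let $g,h$ be any strictly proper solution. Then $(s,y)\mapsto\bigl(f(s),y(1+h(s))\bigr)$ is a rational map from the elliptic curve $y^2=4s^3-\alpha s-\beta$ to the elliptic curve $y^2=4s^3-\gamma s$, and it preserves the point at infinity. It thus defines a holomorphic map $\BC/\Lambda\to\BC/\Lambda_1$ that fixes $0$. Every such map has the form $z\mapsto\mu z$ \cite[Theorem VI.4.1]{Sil}, so $f(\wp(z))=\wp_1(\mu z)$. The leading terms at $0$ give $\mu^2=1$, whence $f=f_0$. Finally, $N+1=\deg f\leq1+\delta(g)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T:Local}]
Take $\alpha,\beta,\gamma$ from Lemma \ref{L:Ell}. In this proof the scalar inputs and outputs are denoted by $u_0,\ldots,u_8$ and $y_0,\ldots,y_8$. For $k\leq10$, subsystem $k$ has the form $\dot x_k=A_kx_k+b_kv_k$, $z_k=c_kx_k$, with a scalar transfer function $g_k$. We interconnect these subsystems by
\begin{align*}
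v_1&=u_0+u_1, & v_6&=-\beta(u_0+z_4+z_5)+u_6,\\
v_2&=u_0+z_1+u_2, & v_7&=\gamma(u_0+z_1)-\alpha(u_0+z_4+z_5)+z_6+u_7,\\
v_3&=u_0+z_1+z_2+u_3, & v_8&=z_7+u_8,\\
v_4&=u_0+u_4, & v_9&=u_1+u_2+u_3,\\
v_5&=u_0+z_4+u_5, & v_{10}&=u_4+u_5,
\end{align*}
and take as outputs
\begin{gather*}
y_0=4(z_4+z_5)-4(z_1+z_2+z_3)+z_8,\qquad y_k=z_k-z_9\quad(k=1,2,3),\\
y_k=z_k-z_{10}\quad(k=4,5),\qquad y_k=z_k\quad(k=6,7,8).
\end{gather*}
Since $v_k$ involves $z_l$ only for $l<k$, this is a system on $\cP$.

We compare the diagonal of its transfer function with that of $F(s-1)$. For $k\geq1$, the entry from $u_k$ to $y_k$ is $g_k-g_9$, $g_k-g_{10}$ or $g_k$, respectively. These eight entries are therefore correct if and only if
\begin{equation}\label{eqCopies}
g_1=g_2=g_3=g_9=:g,\qquad g_4=g_5=g_{10}=:h,\qquad g_6=g_7=g_8=1/s.
\end{equation}
Assume \eqref{eqCopies}, and let $u_0$ be the only nonzero input. Then
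\[
u_0+z_1=(1+g)u_0,\quad u_0+z_1+z_2+z_3=(1+g)^3u_0,\quad u_0+z_4+z_5=(1+h)^2u_0.
\]
So the entry from $u_0$ to $y_0$ is
\[
\bigl(4-\alpha s^{-2}-\beta s^{-3}\bigr)(1+h)^2-4(1+g)^3+\gamma s^{-2}(1+g),
\]
and it vanishes if and only if \eqref{eqEll} holds.

Choose a solution $g,h$ of \eqref{eqEll} with poles in the open unit disc, and take minimal realizations of the functions \eqref{eqCopies}. For $k=0,\ldots,8$, let subsystem $11+k$ be driven only by the inputs $u_l$ with $l\neq k$, and add its scalar output to $y_k$. We take it to be a minimal realization of minus the off-diagonal part of row $k$ of the transfer function obtained so far. The complete system $(A,B,C)$ has transfer function $F(s-1)$, and the eigenvalues of $A$ lie in the open unit disc.

A local projection replaces $(A_k,b_k,c_k)$ by $(W_kA_kV_k,W_kb_k,c_kV_k)$ in the same interconnection. Moreover, subsystem $11+k$ still does not depend on $u_k$ and acts only on $y_k$, so it does not contribute to the diagonal. In a local reduction, the new transfer functions of the first ten subsystems therefore again satisfy \eqref{eqCopies} and \eqref{eqEll}. By Lemma \ref{L:Ell}, subsystem $1$ retains at least $N$ states.

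Finally, $(A-I,B,C)$ is stable and has transfer function $F$, and its reductions are given by the same pairs $V,W$.
\end{proof}

For the orthogonal compressions of \cite{tHZ}, two subsystems already rule out a bound in terms of the degree alone.

\begin{ex}
Let $\cP$ be the chain $1\succ2$, with $\cX_1=\cX_2=\cU_1=\cY_2=\BR^n$ and no other inputs or outputs. Put $L=\diag(1,\ldots,n)$, $e=(1,\ldots,1)^\tp$, $H=L+ee^\tp$, and
\[
A=-I,\qquad B=\mat{I\\L},\qquad C=\mat{H&-I}.
\]
The transfer function $ee^\tp/(s+1)$ has degree one. For a local reduction with $W=V^\tp$, write $I-VV^\tp=\diag(T_1,T_2)$. The orthogonal projections $T_1,T_2$ satisfy $HT_1=T_2L$. Hence $T_2HT_1=T_2LT_1$, so $T_1e=0$ or $T_2e=0$.

In the first case $LT_1=T_2L$. Together with its transpose, this shows that $T_1$ commutes with $L^2$. So $T_1$ is diagonal, and $T_1e=0$ gives $T_1=0$. In the second case $HT_1=T_2H$. Then $T_2$ commutes with $H^2$, hence with $H$ and with $L=H-ee^\tp$, and so $T_2=0$. Either way $T_1=T_2=0$, and all $2n$ states are retained.
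\end{ex}

\section{Causal reductions with given numbers of inputs and outputs}\label{S:Ports}

We now show that the phenomenon of Theorem \ref{T:Local} does not occur for causal reductions, on any poset. The constants have not been optimized.

\begin{thm}\label{T:Ports}
A system on $\cP$ of degree $d$, with $m\geq1$ inputs and $r\geq1$ outputs, has a causal reduction of order at most $(3pmr)^{4p+5}d$.
\end{thm}

The proof uses two lemmas. For a causal matrix $A\colon\cX\to\cX$ put
\[
\rho_k=\min_{\lambda\in\BR}\rank(A_{kk}-\lambda I),\qquad k\in P.
\]
The first lemma says that if all $\rho_k$ are large, then a small projection can be prescribed almost freely. For results in this spirit without structure, see \cite{GVV}.

\begin{lem}\label{L:Free}
Let $A\colon\cX\to\cX$, $\wt A\colon\wt\cX\to\wt\cX$, $V_0\colon\wt\cX\to\cX$ and $W_0\colon\cX\to\wt\cX$ be causal, with $\dim\wt\cX=q$. Let $B$ be a linear map into $\cX$ and $C$ a linear map on $\cX$, both of rank at most $\mu$. If $\rho_k>3\mu+4q$ for all $k\in P$, then there are causal $V$ and $W$ with
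\[
WV=I,\qquad WAV=\wt A,\qquad WB=W_0B,\qquad CV=CV_0.
\]
\end{lem}

\begin{proof}[\bf Proof]
We construct $V=V_0+V_1$ one block row at a time, treating $k$ after all $j\succ k$. Let $e_1,\ldots,e_\nu$ be a basis of $\wt\cX_{\up k}$. Row $k$ of $V_1$ will vanish on $\wt\cX_{P\setminus\up k}$ and map $e_l$ to a vector $x_l\in\cH:=\cX_k\cap\kr C$. This ensures that $V$ is causal and $CV=CV_0$. The $k$-th components of $Ve_l$ and $AVe_l$ are
\begin{equation}\label{eqVectors}
a_l+x_l\quad\text{and}\quad b_l+A_{kk}x_l,\qquad l=1,\ldots,\nu,
\end{equation}
where $a_l$ and $b_l$ are already determined.

We choose $x_1,\ldots,x_\nu$ successively so that the vectors \eqref{eqVectors} are linearly independent modulo $P_{\cX_k}\im B$. At step $l$, let $\cS$ be the span of $P_{\cX_k}\im B$, the $2l-2$ earlier vectors, $a_l$ and $b_l$. Then $\dim\cS\leq\mu+2q$, and it suffices to find $x\in\cH$ such that $x$ and $A_{kk}x$ are independent modulo $\cS$.

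Suppose there is no such $x$, and let $\cH_1$ be a complement of $\cH\cap\cS$ in $\cH$. For every nonzero $x\in\cH_1$ there is then a unique $\lambda\in\BR$ with $A_{kk}x-\lambda x\in\cS$. Comparing $x$, $x'$ and $x+x'$ shows that $\lambda$ does not depend on $x$. Hence
\[
\rho_k\leq\dim\cS+\dim(\cX_k/\cH_1)\leq2\dim\cS+\mu\leq3\mu+4q,
\]
which is a contradiction. This completes the construction of $V$.

By independence, there is a map $W_k\colon\cX_k\to\wt\cX_k$ that vanishes on $P_{\cX_k}\im B$ and sends the vectors \eqref{eqVectors} to the $k$-th components of $(I-W_0V)e_l$ and $(\wt A-W_0AV)e_l$, respectively. Row $k$ of each of the causal matrices $V$, $AV$, $I-W_0V$ and $\wt A-W_0AV$ vanishes on $\wt\cX_{P\setminus\up k}$. Therefore $W=W_0+\diag(W_k)_{k\in P}$ has the required properties.
\end{proof}

\begin{lem}\label{L:Cramer}
Let $Mg=f$ be a system of $e$ linear equations, where the entries of $M$ and $f$ are real polynomials of degree at most $\Delta$. If it has a strictly proper rational solution, then it has one with at most $e$ nonzero entries, each of McMillan degree at most $e\Delta$.
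\end{lem}

\begin{proof}[\bf Proof]
The case $M=0$ is trivial. After deleting dependent equations, $M$ has full row rank over $\BR(s)$. Let $M_1$ be a nonsingular maximal square submatrix whose determinant has the largest degree. By Cramer's rule, $M_1^{-1}M$ is proper. So $M_1^{-1}f=M_1^{-1}Mg$ is strictly proper, with common denominator $\det M_1$. Extend this vector by zeros.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T:Ports}]
If $d=0$ we project onto the zero space, so let $d\geq1$. Put $\theta=67p^4m^2r^2$ and $t_0=\max(m,r,d)$. One of the $p+1$ intervals $(\theta^lt_0,\theta^{l+1}t_0]$, $0\leq l\leq p$, contains none of the numbers $\rho_k$. Call it $(t,\theta t]$. Then $P$ is the disjoint union of
\[
P_0=\{k\colon\rho_k\leq t\}\quad\text{and}\quad P_1=\{k\colon\rho_k>\theta t\}.
\]
We use superscripts for blocks with respect to $\cX=\cX_{P_0}\oplus\cX_{P_1}$, and put $\Phi=(sI-A^{00})^{-1}$. The Schur complement formula gives
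\begin{equation}\label{eqSchur}
F=F_0+TGS,
\end{equation}
where
\[
F_0=C^0\Phi B^0,\qquad T=C^1+C^0\Phi A^{01},\qquad S=B^1+A^{10}\Phi B^0,
\]
and $G=((sI-A)^{-1})^{11}$ is causal and strictly proper.

\emph{Step 1: the subsystems in $P_0$.} Write $A^{00}=A'+L$, where $A'$ is causal with scalar diagonal blocks and $\rank L\leq pt$. The minimal polynomial of $A'$ has degree at most $p$. The space $\cR(A',[B^0\ L])$ is $A^{00}$-invariant and contains $\im B^0$. Hence $\cR(A^{00},B^0)$ has dimension at most $p(t+pt)\leq2p^2t$. By transposition, the same holds for $\cN(C^0,A^{00})^\perp$.

Both spaces therefore lie in a subspace $\bigoplus_{k\in P_0}\wt\cX_k$, with $\wt\cX_k\subseteq\cX_k$, of dimension $n_0\leq4p^3t$. Let $J$ be its isometric embedding in $\cX_{P_0}$, and put $\wt\Phi=J(sI-J^\tp A^{00}J)^{-1}J^\tp$. Expansion at infinity gives
\begin{equation}\label{eqPhi}
\wt\Phi B^0=\Phi B^0,\qquad C^0\wt\Phi=C^0\Phi.
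\end{equation}
In particular, $F_0$, $T$ and $S$ have a common denominator $\chi$ of degree $n_0$.

\emph{Step 2: a solution of \eqref{eqSchur} of small degree.} Let $\psi$ be a common denominator of $F$ of degree at most $d$. After multiplication by $\chi^2\psi$, the identity \eqref{eqSchur} is a system of $mr$ linear equations for the entries of $G$ that causality allows to be nonzero. Its data are polynomials of degree at most $2n_0+d\leq9p^3t$. Lemma \ref{L:Cramer} gives a strictly proper causal $G_1$ with
\[
F=F_0+TG_1S,\qquad\delta(G_1)\leq9p^3m^2r^2t.
\]
As in the Youla parametrization, put
\[
E=A^{10}\wt\Phi A^{01},\qquad G_2=(I+G_1E)^{-1}G_1,\quad\text{so that}\quad(I-G_2E)^{-1}G_2=G_1.
\]
The matrix $G_2$ is causal and strictly proper. It is a feedback connection of $G_1$ and $E$, so $\delta(G_2)\leq\delta(G_1)+n_0$. By Remark \ref{R:Columns} on the subposet $P_1$, we can write $G_2=V_0(sI-\wt A)^{-1}W_0$ with causal matrices and order $q\leq13p^4m^2r^2t$.

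\emph{Step 3: the subsystems in $P_1$.} The matrices
\[
B'=\mat{B^1&A^{10}J}\quad\text{and}\quad C'=\mat{C^1\\J^\tp A^{01}}
\]
have rank at most $\mu=5p^3t$, and $3\mu+4q\leq\theta t$. Lemma \ref{L:Free}, applied on $P_1$ to $A^{11}$, $B'$ and $C'$, gives causal $V,W$ with $WV=I$, $WA^{11}V=\wt A$, $WB'=W_0B'$ and $C'V=C'V_0$. Using \eqref{eqPhi} we obtain
\[
TV=TV_0,\qquad WS=W_0S,\qquad WEV=W_0EV_0.
\]
Now project $(A,B,C)$ by $\diag(J,V)$ and $\diag(J^\tp,W)$. By \eqref{eqPhi} and the Schur complement formula, the projected system has transfer function
\begin{align*}
F_0+TV(sI-\wt A-WEV)^{-1}WS&=F_0+TV_0(sI-\wt A-W_0EV_0)^{-1}W_0S\\
&=F_0+T(I-G_2E)^{-1}G_2S=F.
\end{align*}
Its order is $n_0+q\leq\theta t\leq\theta^{p+1}t_0\leq(3pmr)^{4p+5}d$.
\end{proof}

\section{Causal reductions and the McMillan degree}\label{S:Degree}

In this section we ask for a bound that depends only on the poset and the degree. For $d\geq1$, let $\kappa_\cP(d)$ be the least $k$ such that every system on $\cP$ of degree at most $d$ has a causal reduction of order at most $k$. If there is no such $k$, put $\kappa_\cP(d)=\infty$. For a single subsystem, Kalman's theorem says that $\kappa_\cP(d)=d$.

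\subsection{Torsionless representations}
A \emph{representation} $M$ of $\cP$ consists of finite dimensional real spaces $M_j$, $j\in P$, and linear maps $M_i\to M_j$ for $j\succ i$ that are compatible with composition. Representations are the finite dimensional modules over the real incidence algebra of $\cP$. We use the Krull--Schmidt theorem, Fitting's lemma and projective covers, for which we refer to \cite{ARS}.

A partitioned space $\cX$ gives the representation $\cX^\dn=(\cX_{\dn j})_{j\in P}$, with inclusions as maps. Up to isomorphism these are the projective representations, and the morphisms $\cX^\dn\to\cY^\dn$ are exactly the causal matrices.

A representation is \emph{torsionless} if it embeds in a projective one. It is then given by subspaces $M_j\subseteq\cY_{\dn j}$ with $M_i\subseteq M_j$ for $j\succeq i$. Choose a complement $\cX_j$ of $\sum_{i\prec j}M_i$ in $M_j$, and let $C\colon\cX=\bigoplus_j\cX_j\to\cY$ be the sum of the inclusions. Then $C$ is causal and
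\begin{equation}\label{eqCover}
C\cX_{\dn j}=M_j,\qquad\cX_{\dn j}\cap\kr C\subseteq\cX_{\dn j\setminus\{j\}}.
\end{equation}
This is the projective cover of $M$. We put
\[
g(M)=\dim\cX=\sum_{j\in P}\dim\Bigl(M_j\Big/\sum_{i\prec j}M_i\Bigr).
\]
The number $g(M)$ is additive over direct sums, and $\sum_j\dim M_j\leq p\,g(M)$.

Following the terminology for algebras \cite{R2}, we call $\cP$ \emph{torsionless-finite} if it has only finitely many isomorphism classes of indecomposable torsionless representations.

\begin{defn}
Let $M$ be torsionless and $0\neq v\in M_j$ for some $j\in P$. The pair $(M,v)$ is \emph{tight} if $v$ lies in no proper direct summand of $M$. We write $c_\cP$ for the supremum of $g(M)$ over all tight pairs.
\end{defn}

In the language of \cite{ARS}, tight pairs correspond to the nonzero left minimal morphisms from an indecomposable projective module to a torsionless one.

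\subsection{The dichotomy}
The following theorem is the main result of this section.

\begin{thm}\label{T:Dich}
If $\cP$ has $h$ maximal elements, then
\[
c_\cP\,d\leq\kappa_\cP(d)\leq h\,c_\cP\,d\qquad\text{for all }d\geq1.
\]
The number $c_\cP$ is finite if and only if $\cP$ is torsionless-finite. If it is infinite, then there are irreducible systems on $\cP$ of arbitrarily large order, with $A=-I$, whose transfer functions are realized by systems on $\cP$ of order one.
\end{thm}

We prove the two inequalities in separate lemmas.

\begin{lem}\label{L:Lower}
Let $(M,v)$ be tight and $d\geq1$. There is a system $(-I,B,C)$ of order $d\,g(M)$ and degree $d$ such that every causal $T$ with $CTB=0$ is nilpotent. This system is irreducible, and its transfer function is realized by a system on $\cP$ of order $d$.
\end{lem}

\begin{proof}[\bf Proof]
First let $d=1$. Take $C$ as in \eqref{eqCover} and put $\cK_j=\cX_{\dn j}\cap\kr C$. Let $v\in M_{j_0}$, and choose $b\in\cX_{\dn j_0}$ with $Cb=v$. Give subsystem $j$ the input space $\cK_j$, and let $B_0\colon\bigoplus_j\cK_j\to\cX$ be the sum of the inclusions. Give subsystem $j_0$ one further input, and put
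\begin{equation}\label{eqB}
B=\mat{B_0&b}.
\end{equation}
Then $B$ is causal. The transfer function is $[\,0\ \ v\,]/(s+1)$, which can be realized with one state in subsystem $j_0$. For general $d$ we take the direct sum of $d$ copies of this system.

Let $T$ be causal with $CTB=0$. The columns of $B_0$ show that $T$ leaves each $\cK_j^d$ invariant. So $T$ induces an endomorphism $\tau$ of $M^d$. The columns $b$ show that $\tau$ annihilates each of the $d$ copies of $v$. Hence all entries of the $d\times d$ matrix $\tau$ lie in the left ideal
\[
\{\sigma\in\End M\colon\sigma v=0\}.
\]
For $\sigma$ in this ideal and $k$ large, $\kr\sigma^k$ is a direct summand of $M$ by Fitting's lemma. It contains $v$, so it equals $M$. The ideal therefore consists of nilpotent elements, and lies in the radical of $\End M$. It follows that $\tau^k=0$ for some $k$, that is, $CT^k=0$. By \eqref{eqCover} the diagonal blocks of $T^k$ vanish, so $T$ is nilpotent.

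For a causal reduction, the idempotent $T=I-VW$ satisfies $CTB=0$. Hence $T=0$, and the order is unchanged.
\end{proof}

\begin{lem}\label{L:Upper}
If $\cP$ has $h$ maximal elements, then every system of degree $d\geq 1$ has a causal reduction of order at most $h\,c_\cP\,d$.
\end{lem}

\begin{proof}[\bf Proof]
The observability matrix $\cO$ is causal once its rows are grouped by subsystem. Thus $M_j=\cO\cX_{\dn j}$ defines a torsionless representation $M$, and $\cO$ induces an epimorphism $\cX^\dn\to M$ with kernels $\cK_j=\cX_{\dn j}\cap\cN$. The space $\cK=\sum_j\cK_j$ is $A$-invariant and lies in $\kr C$.

For maximal $j$, let $\cR^j\subseteq\cX_{\dn j}$ be the space reachable from the inputs in $\cU_{\dn j}$. These $h$ spaces have sum $\cR$, and $\dim\cO\cR^j\leq d$. Choosing a basis in each $\cO\cR^j\subseteq M_j$ gives at most $hd$ vectors.

A minimal direct summand of $M$ containing the first vector forms a tight pair with it. Split off this summand, replace the other vectors by their components in the complement, discard zero vectors, and repeat. We obtain $M=M'\oplus M''$ with
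\[
g(M')\leq h\,c_\cP\,d\quad\text{and}\quad\cO\cR^j\subseteq M'_j\ \text{ for all maximal }j.
\]

Since $\cX^\dn$ is projective, the epimorphism $\cX^\dn\to M'\oplus M''$ is the direct sum of a projective cover $\wt\cX^\dn\to M'$, a projective cover of $M''$, and a zero map. The inclusion of $\wt\cX^\dn$ and the projection onto it are causal matrices $V$ and $W$ with $WV=I$, and $\dim\wt\cX=g(M')$.

Let $\pi$ be the projection of $M$ onto $M'$ along $M''$, and $Z=VW$. Then $\cO Zx=\pi_j\cO x$ for $x\in\cX_{\dn j}$. Hence $Z\cK_j\subseteq\cK_j$ for all $j$, and $(I-Z)\cR^j\subseteq\cK_j$ for maximal $j$. Now apply Lemma \ref{L:Suff}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T:Dich}]
The inequalities and the last assertion follow from Lemmas \ref{L:Lower} and \ref{L:Upper}.

Suppose that $\cP$ is torsionless-finite, and let $(M,v)$ be tight with $v\in M_j$. Write $M=\bigoplus_LL\otimes\cE_L$, where $L$ runs through the indecomposable torsionless representations and the $\cE_L$ are real vector spaces. The component of $v$ in $L_j\otimes\cE_L$ lies in $L_j\otimes\cE_L'$ for a subspace $\cE_L'\subseteq\cE_L$ of dimension at most $\dim L_j$. Tightness forces $\cE_L'=\cE_L$. Hence
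\[
c_\cP\leq\max_j\sum_Lg(L)\dim L_j<\infty.
\]

For the converse we use Ringel's extension of Roiter's theorem \cite[Theorems 1 and 2]{R1}: if a class of finite length modules over an artin algebra is closed under finite direct sums and submodules, and contains infinitely many non-isomorphic indecomposables, then it contains indecomposables of arbitrarily large length. If $\cP$ is not torsionless-finite, it follows that $g(M)$ is unbounded on the indecomposable torsionless representations. Each of these forms a tight pair with any nonzero vector, so $c_\cP=\infty$.
\end{proof}

\subsection{Approximate reduction}
When $\cP$ has a least element, the lower bound persists if the transfer function only has to be approximated. We write $\|\cdot\|_\infty$ for the $H^\infty$ norm.

\begin{prop}\label{P:Approx}
Suppose that $\cP$ has a least element and is not torsionless-finite. For arbitrarily large $n$ there is a stable system of order $n$ whose transfer function $F$ has $\|F\|_\infty=1$ and is realized on $\cP$ with one state, while the transfer function $\wt F$ of each of its causal projections of order $k$ satisfies
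\[
\|F-\wt F\|_\infty\geq\frac{n-k}{n+1}.
\]
\end{prop}

\begin{proof}[\bf Proof]
Take the system of Lemma \ref{L:Lower} with $d=1$, $n=g(M)$ and $B$ as in \eqref{eqB}. Assign all outputs to the least element, so that every change of output coordinates is causal. On causal matrices, the trace vanishes on the kernel of $T\mapsto CTB$. So there are linear functionals $\varphi$ and $\psi$ with
\[
\tr T=\varphi(CTB_0)+\psi(CTb)\qquad\text{for all causal }T.
\]
Taking $T=I$ gives $\psi(Cb)=n$. We can therefore choose output coordinates in which $Cb=e_1$ and $\psi(y)=ny_1$. After multiplying $B_0$ by a large constant, $\varphi$ has norm at most one with respect to the operator norm. Now $F=[\,0\ \ e_1\,]/(s+1)$.

For a causal projection of order $k$, put $T=I-VW$. Then $F-\wt F=CTB/(s+1)$, and $n-k=\tr T\leq(1+n)\|CTB\|$.
\end{proof}

\section{Posets with a greatest element}\label{S:Top}

In this section $\cP$ has a greatest element $\hat1$, so Theorem \ref{T:Dich} gives the identity
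\begin{equation}\label{eqExact}
\kappa_\cP(d)=c_\cP\,d.
\end{equation}
A torsionless representation is now a family of subspaces of $M_{\hat1}$. A direct summand $M'$ satisfies $M'_j=M'_{\hat1}\cap M_j$, so in a tight pair we may always regard $v$ as a vector of $M_{\hat1}$.

\subsection{Coordinated linear systems}
We begin with rooted trees, which underlie the coordinated linear systems with one main coordinator.

\begin{prop}\label{P:Tree}
If the Hasse diagram of $\cP$ is a tree rooted at $\hat1$ and $\cP$ has $\ell$ minimal elements, then $\kappa_\cP(d)=\ell d$.
\end{prop}

\begin{proof}[\bf Proof]
Let $M\subseteq\cY^\dn$ be torsionless. The children $i$ of a node have disjoint downstream sets, so their spaces $M_i\subseteq\cY_{\dn i}$ are independent. By induction from the leaves, the map $C$ in \eqref{eqCover} is injective. Thus $M\cong\cX^\dn$.

Let $(\cX^\dn,v)$ be tight, with components $v_k\in\cX_k$. The spaces $\BR v_k$ define a direct summand, so $\cX_k=\BR v_k$ for all $k$. Suppose that $v_i$ and $v_j$ are nonzero and $j\succ i$. Let $T$ map $v_j$ to $v_i$ and vanish on the other $\cX_k$. The causal automorphism $I-T$ moves $v$ to a vector with zero $i$-th component, which contradicts tightness. So the support of $v$ is an antichain, and $\dim\cX\leq\ell$.

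Conversely, take $\cX_k=\BR$ at the minimal elements and $\cX_k=\{0\}$ elsewhere. All causal maps on $\cX$ are diagonal, so $v=(1,\ldots,1)$ gives a tight pair. Hence $c_\cP=\ell$.
\end{proof}

For a chain we get $\kappa_\cP(d)=d$, in agreement with the existence of triangular minimal realizations \cite[Lemma 9]{LKR}. In particular, the systems of Theorem \ref{T:Local} have causal reductions of order three.

\subsection{The five obstructions}
Write $(l_1,\ldots,l_k)$ for the disjoint union of mutually incomparable chains with $l_1,\ldots,l_k$ elements. Write $(\mathsf N,4)$ for the disjoint union of a chain with four elements and the poset $\mathsf N$ given by $1\succ3$, $1\succ4$, $2\succ4$.

\begin{thm}\label{T:Kleiner}
Let $\cP$ have a greatest and a least element. Then $\kappa_\cP(d)$ is finite for one, and hence for every, $d\geq1$ if and only if $\cP$ contains none of
\begin{equation}\label{eqKleiner}
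(1,1,1,1),\qquad(2,2,2),\qquad(1,3,3),\qquad(1,2,5),\qquad(\mathsf N,4)
\end{equation}
as an induced subposet.
\end{thm}

\begin{proof}[\bf Proof]
A \emph{subspace representation} of a poset is a finite dimensional space with an order-preserving family of subspaces indexed by that poset. Kleiner's theorem \cite{Kl} (see also \cite{Sim}) says that, over any field, a finite poset has finitely many indecomposable subspace representations if and only if it contains none of the posets \eqref{eqKleiner}.

Let $\hat0$ be the least element; we may assume $\hat0\neq\hat1$. Every order-preserving family of subspaces $M_j\subseteq M_{\hat1}$ is torsionless, since it embeds in $\cY^\dn$ for $\cY=\cY_{\hat0}=M_{\hat1}$. If $\cH$ is a complement of $M_{\hat0}$ in $M_{\hat1}$, then $M_j=M_{\hat0}\oplus(\cH\cap M_j)$ for all $j$. Hence the only indecomposable torsionless representation with $M_{\hat0}\neq\{0\}$ is the constant representation $\BR$. The others are the indecomposable subspace representations of $P\setminus\{\hat0,\hat1\}$.

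The posets \eqref{eqKleiner} are disconnected, so a copy of one of them in $\cP$ avoids $\hat0$ and $\hat1$. The result now follows from Kleiner's theorem and Theorem \ref{T:Dich}.
\end{proof}

\begin{ex}\label{E:Four}
Place four incomparable subsystems, each with state space $\BR^n$, between $\hat1$ and $\hat0$. All inputs belong to $\hat1$ and all outputs to $\hat0$, and these two subsystems have no states. With $J$ the nilpotent Jordan block of size $n$, put
\[
A=-I,\qquad B=\mat{I&I&e_1\\I&J&0\\-I&0&0\\0&-I&0},\qquad C=\mat{I&0&I&I\\0&I&I&J}.
\]
The transfer function has a single nonzero entry, equal to $1/(s+1)$. The maps on $\BR^{2n}$ that preserve the ranges of the four block columns of $C$ are the matrices $\diag(S,S)$ with $SJ=JS$. The only idempotents among them are $0$ and $I$, so these four subspaces form an indecomposable representation. The first two block columns of $B$ span $\kr C$. We are thus in the situation of Lemma \ref{L:Lower}, and none of the $4n$ states can be removed. In particular, the bound in Theorem \ref{T:Ports} has to grow with $m$ and $r$.
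\end{ex}

\subsection{Three parallel cascades}
For integers $a,b,c\geq2$, let $\cP(a,b,c)$ be the poset $(a-1,b-1,c-1)$ with a greatest and a least element added.

\begin{thm}\label{T:Three}
Let $\varepsilon=\frac1a+\frac1b+\frac1c-1$. Then, for all $d\geq1$,
\[
\kappa_{\cP(a,b,c)}(d)=\begin{cases}(4/\varepsilon-2)\,d&\text{if }\varepsilon>0,\\ \infty&\text{if }\varepsilon\leq0.\end{cases}
\]
\end{thm}

Thus cascades of lengths $(1,1,l)$, $(1,2,2)$, $(1,2,3)$ and $(1,2,4)$ give the constants $4l+2$, $22$, $46$ and $118$, respectively.

The proof uses two results on quivers without loops. By Kac's theorem \cite{Kac}, the dimension vectors of the indecomposable complex representations are the positive roots, and the Tits form is at most one on these. For a positive real root, that is, a positive Weyl group image of a simple root, the indecomposable representation is unique, and by Schofield \cite{Sch} it is defined over $\BQ$.

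\begin{proof}[\bf Proof of Theorem \ref{T:Three}]
If $\varepsilon\leq0$, the poset contains $(2,2,2)$, $(1,3,3)$ or $(1,2,5)$, and Theorem \ref{T:Kleiner} applies. Let $\varepsilon>0$ and $a\leq b\leq c$. Then $(a,b,c)$ is $(2,2,c)$, $(2,3,3)$, $(2,3,4)$ or $(2,3,5)$, and $\nu=2/\varepsilon$ is the integer $2c$, $12$, $24$ or $60$, respectively. By \eqref{eqExact}, we have to prove that $c_\cP=2\nu-2$.

\emph{Step 1: tight pairs as quiver representations.} Let $(M,v)$ be tight. If $M=M'\oplus M''$ with both summands nonzero, then both components of $v$ are nonzero. Moreover, no morphism $M'\to M''$ maps the first component to the second, because its graph would be a proper summand containing $v$.

If $M_{\hat0}\neq\{0\}$, then the constant representation $\BR$ is a summand of $M$. Every linear functional on the top space of a complement defines a morphism to this summand. If the subspaces on the three chains do not span $M_{\hat1}$, then $M$ has a summand that is $\BR$ at $\hat1$ and zero elsewhere. Every vector in the top space of a complement defines a morphism from this summand. In both cases the complement must be zero, and $g(M)=1$.

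In all other cases, $g(M)$ is the sum of the dimensions of the largest subspaces on the three chains. The space $M_{\hat1}$, its three flags and the line $\BR v$ form a representation of a star quiver with four arms, of lengths $a-1$, $b-1$, $c-1$ and $1$, oriented towards the centre $o$. An endomorphism acts on $v$ by a scalar. If that scalar is zero, the endomorphism is nilpotent, by tightness and Fitting's lemma. So the endomorphism algebra is $\BR$ plus a nilpotent ideal, and the representation is indecomposable even over $\BC$.

\emph{Step 2: the upper bound.} The centre and the first three arms form a Dynkin diagram. Let $\alpha_i$ be its simple roots, with the inner product normalized by $(\alpha_i,\alpha_i)=2$. Let $\alpha_*$ be the simple root of the fourth arm. Let $\omega$ have coefficient $\nu/2$ at the centre, coefficients $k\nu/(2a)$, $k=1,\ldots,a-1$, along the first arm towards the centre, and likewise along the second and third arms. Then $(\omega,\alpha_i)=0$ for $i\neq o$, and
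\[
(\omega,\alpha_o)=\nu-\tfrac\nu2(2-\varepsilon)=1,\qquad\|\omega\|^2=\nu/2.
\]

Write the dimension vector from Step 1 as $\alpha_*+\beta$. The coefficient of $\beta$ at the centre is $(\omega,\beta)$. Kac's theorem gives $\frac12(\beta,\beta)-(\omega,\beta)+1\leq1$, that is, $\|\beta-\omega\|\leq\|\omega\|$. The sum of the coefficients of $\beta$ at the three neighbours of the centre is
\begin{equation}\label{eqg}
g(M)=(2\omega-\alpha_o,\beta).
\end{equation}
Since $(2\omega-\alpha_o,\omega)=\nu-1$ and $\|2\omega-\alpha_o\|^2=2\nu-2$, the Cauchy--Schwarz inequality yields
\[
g(M)\leq\nu-1+\sqrt{\nu(\nu-1)}<2\nu-1.
\]
Hence $c_\cP\leq2\nu-2$.

\emph{Step 3: the bound is attained.} In the root lattice of the four-armed star we have $(\alpha_*,\alpha_i)=-(\omega,\alpha_i)$ for all Dynkin vertices $i$. So the Weyl group of the Dynkin diagram fixes $\alpha_*+\omega$. Let $w_0$ be its longest element. Then $-w_0$ is a diagram automorphism, which fixes the branch vertex, so $w_0\omega=-\omega$. It follows that $w_0\alpha_*=\alpha_*+2\omega$ is a positive real root.

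By Kac and Schofield, there is an indecomposable representation over $\BR$ with this dimension vector. All its maps are injective. Indeed, if an arm together with the centre is decomposed into interval representations, the intervals that avoid the centre split off from the whole representation. We thus obtain three flags and a line $\BR v$ in a space of dimension $\nu>1$, and indecomposability says that they form a tight pair $(M,v)$. By Step 1 and \eqref{eqg}, $g(M)=(2\omega-\alpha_o,2\omega)=2\nu-2$.
\end{proof}

\section{Conclusion}

The lack of minimality observed in \cite{tHZ} cannot be repaired by a better choice of subspaces. Projecting the subsystems separately may leave arbitrarily many states, even when the poset and the transfer function are fixed. Allowing causal changes of coordinates restores a bound on every poset. However, a bound that depends only on the poset and the McMillan degree exists exactly for the torsionless-finite posets. On all other posets, a method that always comes within a constant factor of the minimal order cannot rely on causal projections of the given system alone.

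Some questions remain open. We have not determined the smallest poset on which the conclusion of Theorem \ref{T:Local} holds. For fixed degree and a fixed poset that is not torsionless-finite, Theorem \ref{T:Ports} bounds the worst-case order by a polynomial in the numbers of inputs and outputs, but the true rate is unknown. Finally, our upper bounds concern the transfer function only, and make no claim about the stability of hidden modes in the reduced system.

\end{document}
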